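\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\begin{document}

\title{Row generation with the self-concordant perceptron is not polynomial for the classical selection rules, but it is for a width rule.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

When a system $Ax>\mathbf{0}$ has many more rows than columns, it is natural to run the self-concordant perceptron on a small subsystem, add violated rows, and repeat. This is the analytic center cutting plane method with deep cuts and no deletion. Its published bounds are polynomial in the inverse margin $1/\rho$, rather than in $\log(1/\rho)$. This paper shows that polynomiality depends on how the rows are selected. Adding the most violated row, the farthest row, or the deepest row in the local norm can generate all $M$ rows, although the dimension $N$ and $\log(1/\rho)$ are polylogarithmic in $M$. Adding all violated rows at once can take $2^{N-2}$ rounds. However, if violations are divided by the width of the current cone, then $O(N^6\log^5(2N/\rho))$ rounds suffice, whatever $M$ is.

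\section{Introduction}

Strict linear feasibility asks for a vector $x$ with $Ax>\mathbf{0}$, where $A\in\mathbb{R}^{M\times N}$. A solution is assumed to exist, so the margin
\[\rho=\max_{\|x\|\leq 1}\ \min_m\ \frac{A_mx}{\|A_m\|}\]
is positive. The self-concordant perceptron of Chan-Hon-Tong \cite{chan} solves this problem by following a path. Up to scaling, the path ends at the minimizer of $\frac12v^TAA^Tv-\sum_m\log v_m$, which is also the diagonal scaling of $AA^T$ studied in \cite{kk}. At that point, $x=A^Tv$ satisfies $x=\sum_m A_m^T/(A_mx)$. Thus, on a subset $W$ of the rows, the end point is
\[x_W=\arg\min_x\ \Phi_W(x),\qquad \Phi_W(x)=\frac{\|x\|^2}{2}-\sum_{m\in W}\log(A_mx).\]

This algorithm handles all rows at every step, whereas a classical perceptron only learns from its mistakes. When $M$ is huge, one would rather compute $x_W$ for a small working set $W$, add rows violated by $x_W$, and repeat. This is a homogeneous form \cite{nv} of the analytic center cutting plane method, a standard tool of column generation and nonsmooth optimization \cite{gv}.

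The analyses of Nesterov \cite{nesterov95} and of Goffin, Luo and Ye \cite{gly} give a number of rounds which is essentially quadratic in the inverse accuracy. The extensions to deep cuts and to multiple cuts \cite{gv,ye} keep a polynomial dependence on it. A logarithmic dependence has been obtained by changing the algorithm. Atkinson and Vaidya \cite{av} delete rows, \cite{vaidya,lsw} use other centers, and \cite{dv,ps} rescale the classical perceptron. For the unmodified method, no bound of this kind is available (see \cite[Section 7.5]{bach}), and I know of no published superpolynomial lower bound.

\section{Motivation}

The bounds above allow an adversary to choose the violated rows. An implementation usually does much better: it selects the best row for some notion of depth, or it adds every violated row. There are reasons to expect that this is enough. In particular, if the subproblems are linear programs solved to (lexicographic) optimality, adding all violated constraints ends within $N+1$ rounds, because each round adds a member of an optimal basis \cite{clarkson}.

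This paper proves that, for the analytic center, four classical rules are not polynomial, while a fifth rule is. Table 1 defines the rules. There, $H=\nabla^2\Phi_W(x_W)$, and the \emph{width} of a row $a$ is
\[w_W(a)=\max_{z\in C_W}|az|,\qquad C_W=\{z:\ \|z\|\leq1,\ A_mz\geq0\ \ \forall m\in W\}.\]

\begin{table}[ht]
\centering
\begin{footnotesize}
\begin{tabular}{l||c|c}
rule & the added row maximizes & number of rounds\\\hline\hline
(a) most violated & $-A_mx_W$ & can be $2^{N^{\Omega(1)}}$\\\hline
(b) farthest & $-A_mx_W/\|A_m\|$ & can be $2^{N^{\Omega(1)}}$\\\hline
(c) deepest in local norm & $-A_mx_W/\sqrt{A_mH^{-1}A_m^T}$ & can be $2^{N^{\Omega(1)}}$\\\hline
(d) all violated rows & (no selection) & can be $2^{N-2}$\\\hline\hline
(e) width rule & $-A_mx_W/w_W(A_m)$ & $O(N^6\log^5(2N/\rho))$
\end{tabular}
\end{footnotesize}
\caption{The five rules. In the lower bounds, $\log M$ and $\log(1/\rho)$ are polynomial in $N$. The initial working set has $O(N)$ rows.}
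\end{table}

Two features of these results should be pointed out:
\begin{itemize}
\item The lower bounds are first proven for the ordinary analytic center of a polytope, so they are not caused by the quadratic term. They play the role that the examples of Klee and Minty \cite{km} and of Goldfarb and Sit \cite{gs} play for the simplex method.
\item Rule (e) changes nothing but the selection. No row is deleted, shifted or weighted. So the analytic center itself is not the obstacle to a polynomial bound.
\end{itemize}

Some ingredients are classical. Both constructions use rows indexed by the vertices of a cube, in the spirit of \cite{cch}. Steering an analytic center with repeated rows is an idea of \cite{dnt}. The upper bound starts from the potential and Hessian estimates of \cite{nesterov95,gly}.

\textit{The lower bounds concern row generation and do not contradict the bound of \cite{chan} for the full matrix. Their initial working sets are part of the instances. Rule (e) needs more than a plain separation oracle, and its bound is not competitive with those of \cite{vaidya,lsw}.}

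\section{The self-concordant perceptron with row generation}

\subsection{Well-known theorems}

\subsubsection{Self concordance theory}
The function $\Phi_W$ is self-concordant. Hence, if $r=\sqrt{(x-x_W)^TH(x-x_W)}$, then
\[\Phi_W(x)-\Phi_W(x_W)\geq r-\log(1+r)\]
by \cite[Theorem 4.1.7]{nesterov04}. Also, multiplying the optimality condition by $x_W$ gives $\|x_W\|^2=|W|$.

\subsubsection{Sections of convex bodies}
If a convex body $C\subset\mathbb{R}^N$ has extent at least $w$ in some direction, then every section orthogonal to that direction has $(N-1)$-volume at most $N\,\mathrm{vol}(C)/w$. Indeed, $C$ contains two cones over the section whose heights add up to at least $w$.

\subsection{The algorithm and the results}

The algorithm is given in Table 2. A \emph{round} is one execution of the loop.

\begin{table}[ht]
\texttt{def \ row-generation}$(A,W_0)$ :
\begin{enumerate}
\item $W\leftarrow W_0$
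\item while $V=\{m:\ A_mx_W\leq0\}$ is not empty
\begin{itemize}
\item add to $W$ the row of $V$ selected by the rule, or all of $V$ for rule (d)
\end{itemize}
\item return $x_W$
\end{enumerate}
\caption{Pseudo code of the self-concordant perceptron with row generation.}
\end{table}

\paragraph{Theorem 1.} \textit{For every large enough $N$, there are a rational matrix with $N$ columns and a set $W_0$ of $N$ rows on which rule (d) takes $2^{N-2}$ rounds. The binary size of each entry, $\log M$ and $\log(1/\rho)$ are $O(N\log N)$.}

\paragraph{Theorem 2.} \textit{For every large enough $D$, there are a rational matrix with $M=\Theta(D^{12}2^D)$ rows and $N=O(D^{16})$ columns, and a set $W_0$ of $O(N)$ rows, on which each of the rules (a), (b), (c) takes $M-|W_0|$ rounds, that is, generates every row. The binary size of each entry and $\log(1/\rho)$ are $D^{O(1)}$.}

\paragraph{Theorem 3.} \textit{For every matrix with $\rho>0$ and every $W_0$, rule (e) stops after $O(|W_0|+N^6\log^5(2N/\rho))$ rounds.}

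\medskip
The proofs proceed as follows:
\begin{itemize}
\item first, the two hard instances are built in a model where the quadratic term is replaced by a linear one (3.3 to 3.5),
\item then, the quadratic term is restored without changing the runs (3.6),
\item finally, the width rule is analyzed (3.7).
\end{itemize}
All constants in $O(\cdot)$ are absolute, and $D$ is always assumed large enough.

\subsection{Notation for the lower bounds}

\subsubsection{The linear model}
Rows are written as linear forms $s_m$. There is also a linear form $c$ such that $\|x\|_\infty\leq c(x)$ whenever the initial rows are nonnegative at $x$. The \emph{center} of $W\supseteq W_0$ is the unique minimizer $x$ of $c(x)-\sum_{m\in W}\log s_m(x)$. It is characterized by the identity of linear forms
\begin{equation}\label{kkt}
c=\sum_{m\in W}\frac{s_m}{s_m(x)}.
\end{equation}
So $c(x)=|W|$, and $x$ is the ordinary analytic center of the polytope $\{c=|W|,\ s_m\geq0\ \forall m\in W\}$.

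The local norm of a linear form $f$ is
\[\sigma(f)=\max\Big\{f(h):\ \sum_{m\in W}\frac{s_m(h)^2}{s_m(x)^2}\leq1\Big\}.\]
If $f=\sum_{m\in W}\beta_ms_m$, the Cauchy inequality gives
\begin{equation}\label{norm}
\sigma(f)\leq\Big(\sum_{m\in W}\beta_m^2s_m(x)^2\Big)^{1/2},\quad\text{so}\quad\sigma(f)\leq f(x)\ \text{ if all }\beta_m\geq0.
\end{equation}

\subsubsection{Binary counters}\label{counter}
Binary digits are numbered $1,\dots,d$, starting from the least significant. For $0\leq k\leq2^d-2$, let $Z_k\neq\emptyset$ be the set of zero digits of $k$, and let $\ell_k=\min Z_k$. For $j\notin Z_k$, let $k[j]<k$ be the number which agrees with $k$ above digit $j$, has a zero at $j$, and has ones below. Thus
\[Z_{k[j]}=\{j\}\cup\{j'\in Z_k:\ j'>j\}.\]
If $i<k$, call \emph{top digit} of $i$ the highest digit $j$ where $i$ and $k$ differ. Then $j\in Z_i\setminus Z_k$, and either $i=k[j]$ or $\ell_i<j$. At most $2^j$ numbers $i<k$ have top digit $j$, and at most $2^{j-\ell}$ of them have $\ell_i=\ell$.

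\subsection{Adding all violated rows}

\subsubsection{The instance}
Let $d=D=N-2$, $\Lambda=D^2$, $n_j=\Lambda^{3D+2j}$ and $h_j=\Lambda^{-j}n_j=\Lambda^{3D+j}$. The variables are $p,r,y_1,\dots,y_D$. The initial rows are these variables, and $c$ is their sum. The other rows are $n_0$ copies of $p-2r$ and, for each $0\leq i\leq2^D-2$, $n_{\ell_i}$ copies of
\[s_i=\sum_{j\in Z_i}\Lambda^{-j}y_j+\sum_{j\notin Z_i}\Big(\frac{p}{n_0}-\frac{y_j}{n_j}\Big)-\frac{p}{2n_0}.\]
So $M\leq2^{D+1}\Lambda^{5D}$. All rows are at least $1$ at the point $p=3$, $r=1$, $y_j=2\Lambda^D$.

At the first center all variables equal $1$. There, $p-2r=-1$ and every $s_i$ is at least $\Lambda^{-D}/2$. So the first round adds exactly the copies of $p-2r$.

\subsubsection{Lemma on the position of the center}
Let $0\leq k\leq 2^D-2$. Let $W$ consist of the initial rows and all copies of $p-2r,s_0,\dots,s_{k-1}$. Then, up to factors $1+O(1/\Lambda)$, the center has $p=n_0$, $y_j=1$ for $j\in Z_k$, and $y_j=n_j$ for $j\notin Z_k$.

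\paragraph{proof}
For $i<k$, put $\lambda_i=n_{\ell_i}/s_i(x)$. Let $S_j$ be the sum of the $\lambda_i$ with $\ell_i=j$, and let $S=\sum_jS_j$. The coefficient of $y_j$ in (\ref{kkt}) reads
\begin{equation}\label{kkty}
1=\frac1{y_j}+\Lambda^{-j}\sum_{i<k,\ j\in Z_i}\lambda_i-\frac1{n_j}\sum_{i<k,\ j\notin Z_i}\lambda_i.
\end{equation}
So $S_j\leq\Lambda^j+S/h_j$. Summing over $j$ gives $S\leq3\Lambda^D$, and then $S_j\leq2\Lambda^j$.

The coefficient of $r$ gives $r\leq1$. The coefficient of $p$ gives
\[1=\frac1p+\frac{n_0}{p-2r}+O(DS/n_0).\]
Hence $p\geq n_0/2$, and then $p=n_0(1+O(1/\Lambda))$.

As $c(x)\leq M$ and $(D+1)M/n_0\leq\Lambda^{3D}$, every $i$ satisfies
\begin{equation}\label{crude}
\Big|s_i(x)-\sum_{j\in Z_i}\Lambda^{-j}y_j\Big|\leq\Lambda^{3D}=\frac{h_1}{\Lambda}.
\end{equation}

Now proceed by decreasing $j$. Assume only that, for $j'>j$, one has $y_{j'}\leq2$ if $j'\in Z_k$, and $y_{j'}\geq\frac34n_{j'}$ otherwise. (Thus the constants do not accumulate.) The last term of (\ref{kkty}) is $O(1/\Lambda)$. In the middle term, the rows with $\ell_i<j$ contribute at most $\Lambda^{-j}\sum_{\ell<j}S_\ell=O(1/\Lambda)$. A row with $\ell_i=j$ and top digit $j'>j$ has $s_i(x)\geq h_{j'}/2$ by (\ref{crude}). All such rows contribute at most
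\[\sum_{j'>j}2^{j'-j}\,\frac{2h_j}{h_{j'}}=O(1/\Lambda).\]

If $j\in Z_k$, no other row contributes, so $y_j=1+O(1/\Lambda)$. If $j\notin Z_k$, only the row $k[j]$ remains, and
\[\frac1{y_j}+\frac{h_j}{s_{k[j]}(x)}=1+O(1/\Lambda),\qquad s_{k[j]}(x)=\Lambda^{-j}y_j+O(h_j/\Lambda),\]
where the second relation uses (\ref{crude}) and the induction hypothesis. These relations give $y_j\geq n_j/2$, and then $y_j=n_j(1+O(1/\Lambda))$. \qed

\subsubsection{Number of rounds}
Consider $s_i$ at this center. Each digit where $i$ and $k$ agree contributes $O(1/\Lambda)$. Each digit where they differ contributes at least $1-O(1/\Lambda)$. The last term is $-\frac12+O(1/\Lambda)$. As $\Lambda=D^2$, it follows that $s_k(x)\leq-\frac14$, and $s_i(x)\geq\frac14$ for all $i\neq k$.

So the next round adds exactly the copies of $s_k$. The total number of rounds is $1+(2^D-1)=2^{N-2}$.

\subsection{Adding one row per round}

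Repeated rows can no longer supply large forces, as only one copy would be added. The instance makes the algorithm build these forces itself. It is a chain of counters. The $K$ rows already generated produce a force which drives a new counter through about $K/D^{12}$ states. The rows of that counter then strengthen the force which drives the next one.

\subsubsection{The instance}
Let
\[B=2+\frac1D,\qquad\eta=\frac1{4D^2},\qquad\alpha=D^{-5},\]
and define
\[K_1=D^{16},\qquad d_g=\Big\lfloor\log_2\frac{K_g}{D^{12}}\Big\rfloor,\qquad K_{g+1}=K_g+2^{d_g}+3d_g+1.\]
The ratio $K_{g+1}/K_g$ lies between $1+\frac12D^{-12}$ and $1+2D^{-12}$. So there is a first $G$ with $d_G=D$, and $G=O(D^{13})$. Put $M=K_{G+1}+2G=\Theta(D^{12}2^D)$ and $\Gamma=100M$.

Block $0$ has $K_1$ variables, each of which is an initial row. For $1\leq g\leq G$, block $g$ has its own variables
\[t,\quad y_1,\dots,y_d,\quad u_1,\dots,u_d,\quad v,\ v',\qquad\text{where }d=d_g.\]
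Let $q_g$ be the sum of the variables of block $0$ and of the variables $t,y_j$ of blocks $1,\dots,g-1$. Let $\theta=1/(4DB^d)$ and $\alpha_i=\alpha/|Z_i|$. The rows of block $g$ are:
\begin{itemize}
\item the initial rows $y_j$, $t+u_j$, $t-u_j$, $v$ and $v'$,
\item two \emph{gates} $t-q_g\pm\Gamma^g(v-v')$, each with weight $\omega=\Gamma^g$,
\item for $0\leq i\leq2^d-2$ and $\ell=\ell_i$, the \emph{counter row}
\[s_i=y_\ell+\sum_{j\in Z_i,\ j>\ell}(B^{\ell-j}+\eta)\,y_j-\theta B^\ell(t-\alpha_iu_\ell),\]
with weight $\omega_i=\theta B^\ell\alpha_i$.
\end{itemize}
The form $c$ is the sum of all variables except the $u_j$.

There are $M$ rows and $O(D^{16})$ variables. Blocks $0,\dots,g-1$ contain $K_g$ rows, not counting the rows $v,v'$. All rows are at least $1$ at the following point, whose coordinates are at most $2^{D^{O(1)}}$: block $0$ equals $1$ and, block after block, $t=y_j=q_g+1$, $u_j=0$, $v=v'=1$.

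The weights do not enter the definition of the center. They only serve to define the \emph{score} of a row $s$, which is either $-s(x)/\omega$ or $-s(x)/\sigma(s)$. Everything below holds for both definitions.

\subsubsection{Claim}\label{claim}
List the non-initial rows block by block: first the two gates, in either order, then $s_0,s_1,\dots,s_{2^d-2}$. Let $W$ consist of the initial rows and a proper prefix of this list. Then the next row has score at least $\Gamma^{-G}/3$. Its score is at least $1+\frac1{2D}$ times that of any other row, except that the two gates of the next block tie when neither is in $W$.

The proof occupies the rest of this subsection. Let $g$ be the block of the next row, and write $q=q_g$.

\subsubsection{The gates}
Call a block \emph{closed} if it is not block $0$ and has no gate in $W$. A closed block is independent of the other variables. So its part of the center is $y_j=v=v'=1$, $u_j=0$, $t=2d$, and its counter rows are at least $\frac12$.

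Consider a gate of a closed block $g'$. Its violation is at most $c(x)\leq M$. Its local norm is at least $\Gamma^{g'}$, as one sees by moving $v$ only. By (\ref{norm}), this norm is at most $2\Gamma^{g'}+M\leq3\Gamma^{g'}$. In particular, all rows of the blocks after $g$ have score at most
\begin{equation}\label{later}
M\,\Gamma^{-g-1}=\Gamma^{-g}/100.
\end{equation}

If a block has both gates in $W$, then $v=v'$ by symmetry. The two gates then have equal values, and their terms in $v,v'$ cancel in (\ref{kkt}), so $v=v'=1$. Let $\lambda$ be the sum of $1/s(x)$ over the gates $s\in W$ of block $g$. The part of (\ref{kkt}) which concerns blocks $0,\dots,g-1$, evaluated at $x$, gives
\begin{equation}\label{force}
(1+\lambda)\,q=K_g.
\end{equation}

Suppose that block $g$ is closed. Its two gates are violated by $K_g-2d\geq1$. They have equal scores, at least $\Gamma^{-g}/3$, and the claim follows from (\ref{later}).

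Suppose that exactly one gate of block $g$ is in $W$. By symmetry, let it be $s^+=t-q+\Gamma^g(v-v')$. The coefficient of $v$ in (\ref{kkt}) gives $s^+(x)>\Gamma^g$. Also $y_j=1$, $u_j=0$ and $t=2d/(1-\lambda)\leq3d$, so the counter rows are at least $\frac14$. By (\ref{force}), $q\geq t$. The other gate is $s^-=2(t-q)-s^+$. Thus $-s^-(x)\geq s^+(x)$, while $\sigma(s^-)\leq s^+(x)+2M\leq 2s^+(x)$ by (\ref{norm}). So $s^-$ has score at least $\frac12$, and the claim follows again.

\subsubsection{Position of the center during a count}
Suppose now that both gates and $s_0,\dots,s_{k-1}$ are in $W$. Write $Z=Z_k$ and $\tau=\theta t$, with $t$ taken at the center. Let $K$ be the number of working rows in blocks $0,\dots,g$, not counting the rows $v,v'$. Then $K_g\leq K\leq1.1K_g$, and (\ref{kkt}) gives
\begin{equation}\label{total}
q+t+\sum_jy_j=\sum_{\text{these $K$ rows}}\frac{s_m}{s_m(x)}.
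\end{equation}
This form has value $K$ at $x$, and local norm at most $\sqrt K$.

Let $x^*$ be obtained from $x$ by setting
\[y_j^*=0\ \ (j\in Z),\qquad y_j^*=\tau B^j(1-\alpha_{k[j]}),\quad u_j^*=t\ \ (j\notin Z).\]
A counter row $s_i$ of block $g$, with $\ell=\ell_i$, is of one of three types.
\begin{enumerate}
\item[(i)] $Z_i$ contains a digit $j\notin Z$ with $j>\ell$. For each such $j$,
\[s_i(x^*)\geq(B^{\ell-j}+\eta)\,\tau B^j(1-\alpha)-\tau B^\ell(1+\alpha)\geq\eta\tau B^j/2.\]
\item[(ii)] $\ell\notin Z$ and $Z_i\subseteq Z_{k[\ell]}$. Then $s_i(x^*)=\tau B^\ell(\alpha_i-\alpha_{k[\ell]})$. This is $0$ if $i=k[\ell]$, and at least $\tau\alpha/D^2$ otherwise.
\item[(iii)] $Z_i\subseteq Z$. Then $s_i(x^*)=-\tau B^\ell(1+O(\alpha))$.
\end{enumerate}
By \ref{counter}, each working counter row is some $s_{k[j]}$, or is of type (i) with $j$ its top digit. So all working rows are nonnegative at $x^*$.

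Put $\xi=\theta\sum_{j\notin Z}B^j(1-\alpha_{k[j]})\in[0,1]$. Adding the rows $s_{k[j]}$ gives the identity of linear forms
\begin{equation}\label{sharp}
\sum_jy_j-\xi t=\sum_{j\notin Z}\Big(s_{k[j]}+\omega_{k[j]}(t-u_j)\Big)+\sum_{j\in Z}\mu_jy_j,
\end{equation}
where
\[\mu_j=1-\sum_{\ell\notin Z,\ \ell<j}(B^{\ell-j}+\eta)\geq1-\frac1{B-1}-\eta D\geq\frac1{2D}.\]
The right side of (\ref{sharp}) is a nonnegative combination of working rows. Let $\Delta\geq0$ be its value at $x$. Then $\Delta=\sum_j(y_j-y_j^*)=c(x)-c(x^*)$.

For $j\notin Z$, the difference $y_j-y_j^*$ is at most the $j$-th bracket of (\ref{sharp}). Hence $\sum_j\max(y_j-y_j^*,0)\leq2D\Delta$, and so $\sum_j|y_j-y_j^*|\leq4D\Delta$. Also, $\omega_i\leq D\omega_{k[\ell]}$ when $\ell_i=\ell\notin Z$. The coefficients of the $y_j$ in $s_i$ are at most $1$, so every counter row of the block satisfies
\begin{equation}\label{close}
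|s_i(x)-s_i(x^*)|\leq5D\Delta.
\end{equation}

Applying (\ref{kkt}) to $x-x^*$ gives
\begin{equation}\label{gap}
\Delta=\sum_{m\in W}\Big(1-\frac{s_m(x^*)}{s_m(x)}\Big).
\end{equation}
Only rows of block $g$ contribute, each by at most $1$, so $\Delta\leq0.1K_g$. The gates give $q<t$. Thus $K_g\leq q+t+\xi t+\Delta\leq3t+0.1K_g$, and $t\geq K_g/4$. As $B^d\leq2\cdot2^d$ and $2^d\leq K_g/D^{12}$, this yields
\[\tau\geq D^{11}/32\geq D^{10}.\]

Now use (\ref{gap}) again. The initial rows and the rows $s_{k[j]}$ contribute at most $4D$. By (i) and (\ref{close}), any other working counter row, with top digit $j$, contributes at most $10D\Delta/(\eta\tau B^j)$. There are at most $2^j\leq B^j$ such rows for each $j$. Therefore
\[\Delta\leq4D+\frac{10D^2}{\eta\tau}\,\Delta\leq4D+\frac\Delta2,\qquad\text{so}\qquad\Delta\leq8D.\]

The error in (\ref{close}) is thus at most $40D^2$, whereas $\tau\alpha/D^2\geq D^3$. So the violated rows of block $g$ are exactly those of type (iii). They satisfy
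\begin{equation}\label{viol}
-s_i(x)=\tau B^{\ell_i}(1+O(\alpha))=\omega_i\,t\,\frac{|Z_i|}{\alpha}\,(1+O(\alpha)).
\end{equation}
The rows of type (i) satisfy $s_i(x)\geq\eta\tau B^j/4$.

\subsubsection{Local norms during a count}
Let $s_i$ be of type (iii), so $\ell=\ell_i\in Z$. The aim is to show that $\sigma(s_i)$ is governed by the term $\omega_iu_\ell$.

First consider $t$. One has $q\leq K/2\leq0.55K_g$ and $\lambda=2/(t-q)$, so (\ref{force}) gives $t-q\leq3$. The form $t-q$ is the mean of the two gates. Write
\[(2+\xi)\,t=\Big(q+t+\sum_jy_j\Big)+(t-q)-\Big(\sum_jy_j-\xi t\Big).\]
By (\ref{norm}), (\ref{total}) and (\ref{sharp}), $\sigma(t)\leq\sqrt K+3+8D$. As $K_g\geq D^{16}$ and $t\geq K_g/4$, this is $O(D^{-8}t)$. Since $\alpha_i\geq D^{-6}$ and $\omega_it\geq D^4$,
\begin{equation}\label{rest}
\sigma(s_i-\omega_iu_\ell)\leq\sum_{j\in Z}y_j+\theta B^\ell\sigma(t)\leq16D^2+\frac{\omega_i}{\alpha_i}\sigma(t)=O(D^{-2})\,\omega_it.
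\end{equation}

Next consider $u_\ell$. Apart from $t\pm u_\ell$, the working rows which contain it are the $s_{i'}$ with $i'<k$ and $\ell_{i'}=\ell$. Their top digits are above $\ell$, because $\ell\in Z$. Hence
\[\phi:=\sum_{i'<k,\ \ell_{i'}=\ell}\frac{\omega_{i'}t}{s_{i'}(x)}\leq\sum_{j>\ell}2^{j-\ell}\,\frac{4\alpha B^{\ell-j}}{\eta}\leq16D^{-2}.\]
The coefficient of $u_\ell$ in (\ref{kkt}) gives $\frac t{t-u_\ell}-\frac t{t+u_\ell}=\phi$, so $0\leq u_\ell\leq\phi t/2$. Moving $u_\ell$ only gives a lower bound on $\sigma(u_\ell)$, and (\ref{norm}) gives an upper bound:
\[\Big(\frac1{(t+u_\ell)^2}+\frac1{(t-u_\ell)^2}+\frac{\phi^2}{t^2}\Big)^{-1/2}\leq\sigma(u_\ell)\leq\frac{\sqrt{(t+u_\ell)^2+(t-u_\ell)^2}}2.\]
Both sides are $\frac t{\sqrt2}(1+O(D^{-2}))$. With (\ref{rest}), this gives
\[\sigma(s_i)=\frac{\omega_it}{\sqrt2}\,(1+O(D^{-2})).\]

By (\ref{viol}), for either score, the violated counter rows have scores at least $1$ and proportional to $|Z_i|(1+O(D^{-2}))$. Their sets $Z_i$ are the nonempty subsets of $Z_k$. So $s_k$ beats the others by a factor at least $(1+\frac1D)(1-O(D^{-2}))\geq1+\frac1{2D}$. It beats the later blocks by (\ref{later}). This proves the claim. \qed

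\subsection{Effect of the quadratic term}

The two instances are now turned into instances of the perceptron. The idea is to squeeze the initial cone until the Euclidean norm almost coincides with $c$.

Let $U$ be a power of two which bounds the numbers of rows and variables, the absolute values of the coefficients, the weights and their inverses, and $c(x^\circ)$. Here $x^\circ$ is the point given above at which all rows are at least $1$. One can take $\log U=O(N\log N)$ in 3.4, and $\log U=D^{O(1)}$ in 3.5. Evaluating (\ref{kkt}) at $x^\circ$ shows that all working rows are at least $1/U$ at every center. Let $\varepsilon=U^{-C}$ for a large integer constant $C$.

\subsubsection{Proof of Theorem 2}
Let $x_1,\dots,x_n$ be the variables of 3.5, with $x_1$ in block $0$. Add one variable $\zeta$, and take as Euclidean coordinates
\[X=\big(c(x),\ \varepsilon x_2,\dots,\varepsilon x_n,\ \varepsilon^3\zeta\big).\]
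The initial rows of $A$ are the previous initial rows and $c(x)\pm\zeta$. The other rows are
\[\varepsilon^2s_m(x)/\omega_m+\varepsilon^3\zeta.\]
In the coordinates $X$, each of these has last entry $1$ and other entries of size at most $\varepsilon U^{O(1)}$. So its norm is within $\varepsilon U^{O(1)}$ of $1$. The point $(x^\circ,0)$ shows that $\rho\geq\varepsilon^3U^{-O(1)}$.

Let $W$ be a working set of the linear model, with center $x$, and adjoin the two new initial rows. Let $\mathcal B$ be minus the sum of the logarithms of the corresponding rows of $A$. Optimizing over the scale shows that the point of the perceptron, rescaled onto the slice $c=|W|$, minimizes
\[\mathcal B+(|W|+2)\log\|X\|\]
on that slice. The second term varies by at most $\varepsilon^2U^{O(1)}$ on the feasible part of the slice. The initial rows make $\mathcal B$ strongly convex there, with modulus $U^{-O(1)}$ in the coordinates $(x,\zeta)$. By (\ref{kkt}), the gradient of $\mathcal B$ along the slice at $(x,0)$ has norm at most $\varepsilon U^{O(1)}$. Therefore the rescaled point is within $\varepsilon U^{O(1)}$ of $(x,0)$.

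It follows that, up to a common positive factor, the criteria of rules (a) and (b) are within $\varepsilon U^{O(1)}$ of the scores $-s_m(x)/\omega_m$.

The criterion of rule (c) depends neither on the coordinates nor on the scaling of the rows. Let $H_0=\sum_{m\in W}s_ms_m^T/s_m(x)^2$. After the same rescaling, the Hessian of the perceptron is within $\varepsilon U^{O(1)}$ of a block diagonal matrix. Its $x$-block is $H_0+\kappa cc^T$ for some $\kappa>0$, its $\zeta$-block is $2/|W|^2$, and its eigenvalues lie between $U^{-O(1)}$ and $U^{O(1)}$. By (\ref{kkt}), $H_0x=c$. So the Sherman--Morrison formula gives
\[s^T(H_0+\kappa cc^T)^{-1}s=\sigma(s)^2-\frac{\kappa}{1+\kappa|W|}\,s(x)^2.\]
Thus the term $\kappa cc^T$ subtracts one and the same constant from the inverse squares of all positive scores. This preserves their order, and can only increase them and the ratio of a larger to a smaller one. The remaining errors are at most $\varepsilon U^{O(1)}$.

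The gaps in Claim \ref{claim} are at least $U^{-O(1)}$. So, for $C$ large, each of the three rules selects the next row of the list, either gate being allowed to come first. All rows are generated. \qed

\subsubsection{Proof of Theorem 1}
Use the same coordinates for the instance of 3.4, without $\zeta$ and without changing the rows. Again, the rescaled point of the perceptron is within $\varepsilon U^{O(1)}$ of the center of the linear model. At these centers, every non-working row has absolute value at least $\Lambda^{-D}/2$. So the violated rows are the same, and there are $2^{N-2}$ rounds. \qed

\medskip
Changing the coefficients of the non-initial rows of 3.4 by at most $\varepsilon$ only adds errors $\varepsilon U^{O(1)}$ in this argument. So the copies can be replaced by pairwise non-parallel rows.

\subsection{Complexity of the width rule}

Neither $x_W$ nor rule (e) depends on the scaling of the rows, so assume that they have norm $1$. Suppose that the algorithm makes $T\geq|W_0|$ rounds. Put $K=|W_0|+T\leq2T$ and $L=\log(4T/\rho)$. It is enough to prove $T=O(N^6L^5)$. So one may assume that $T/(NL)^2$ exceeds a large constant.

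Let $\Phi_i,x_i,H_i,C_i,w_i$ refer to the working set before round $i$, for $1\leq i\leq T+1$. Let $a_i$ be the row added in round $i$, and put
\[\sigma_i=\sqrt{a_iH_i^{-1}a_i^T}\leq1,\qquad\delta_i=\frac{-a_ix_i}{\sigma_i}\geq0,\qquad r_i=\frac{\sigma_i}{\sqrt K\,w_i(a_i)}.\]
The rule says that every row $a$ of the matrix satisfies
\begin{equation}\label{rule}
ax_i\geq-\delta_ir_i\sqrt K\,w_i(a).
\end{equation}

\subsubsection{Increase of the potential}
Let $x$ be in the domain of $\Phi_{i+1}$, at distance $r$ from $x_i$ in the norm of $H_i$. Then $0<a_ix\leq\sigma_i(r-\delta_i)$, so $r>\delta_i$. By 3.1.1 and the inequality $r-\log(1+r)-\log r\geq r/2-2$,
\begin{equation}\label{pot}
\min\Phi_{i+1}-\min\Phi_i\geq\frac{\delta_i}2-\log\sigma_i-2.
\end{equation}
Now $\min\Phi_{T+1}\leq\frac12+K\log(1/\rho)$. Also $\min\Phi_1\geq-\frac K2\log K$, because $\|x_1\|^2\leq K$. Summing (\ref{pot}) gives
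\begin{equation}\label{sumd}
\sum_{i\leq T}\delta_i=O(TL).
\end{equation}

\subsubsection{Most rounds are shallow}
For $l<i$, the point $x_i/\sqrt K$ lies in $C_l$. So $0<a_lx_i\leq\sqrt K\,w_l(a_l)$, and
\[H_i\succeq G_i:=I+\sum_{l<i}\frac{a_l^Ta_l}{K\,w_l(a_l)^2}.\]
By the formula for the determinant of a rank one update, $\det G_{i+1}\geq(1+r_i^2)\det G_i$. All widths are at least $\rho$, so $G_{T+1}\preceq(1+\rho^{-2})I$. Hence
\begin{equation}\label{sumr}
\sum_{i\leq T}\log(1+r_i^2)\leq2NL.
\end{equation}
By (\ref{sumd}), (\ref{sumr}) and the Markov inequality, at least $T/2$ rounds satisfy both $\delta_i=O(L)$ and $r_i=O(\sqrt{NL/T})$. Call them \emph{shallow}.

\subsubsection{A long interval with almost constant volume}
Each $C_i$ lies in the unit ball and contains a ball of radius $\rho/2$. So the indices split into $O(NL)$ intervals, on each of which $\mathrm{vol}(C_i)$ varies by a factor at most $2$. One interval contains $\Omega(T/(NL))$ shallow rounds. Let $j$ and $j'$ be the first and the last of them. Then
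\[j'-j=\Omega\Big(\frac T{NL}\Big),\qquad\mathrm{vol}(C_{j'})\geq\frac12\mathrm{vol}(C_j).\]

Let $z$ be the center of gravity of $C_{j'}$, and let $j\leq i<j'$. The row $a_i$ is nonnegative on $C_{j'}$. As $\mathbf 0\in C_j$, the extent of $C_j$ in the direction $a_i$ is at least $w_j(a_i)$. By 3.1.2, the part of $C_j$ where $0\leq a_ix\leq w_j(a_i)/(4N)$ has volume at most $\frac14\mathrm{vol}(C_j)\leq\frac12\mathrm{vol}(C_{j'})$. Therefore
\begin{equation}\label{deep}
a_iz\geq\frac{w_j(a_i)}{8N}.
\end{equation}

\subsubsection{Proof of Theorem 3}
Since round $j$ is shallow, a small move from $x_j$ satisfies all the rows added in the interval. This will bound the length of the interval.

Let $\bar r$ be the geometric mean of $r_j,\dots,r_{j'-1}$. The function $u\mapsto\log(1+e^{2u})$ is convex, so (\ref{sumr}) gives $\log(1+\bar r^2)\leq2NL/(j'-j)$. Thus $\bar r=O(NL/\sqrt T)$. Put
\[\beta=\max(\delta_jr_j,\ e^3\bar r)=O\Big(\frac{NL^{3/2}}{\sqrt T}\Big),\qquad b=16N\beta,\qquad y=x_j+b\sqrt K\,z.\]
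For $j\leq i<j'$, (\ref{rule}) and (\ref{deep}) give
\[a_iy\geq\beta\sqrt K\,w_j(a_i)\geq\beta\sqrt K\,w_i(a_i)=\frac{\beta\sigma_i}{r_i}.\]
The rows present before round $j$ are at least as large at $y$ as at $x_j$, and $\frac12\|y\|^2\leq\frac12\|x_j\|^2+(b+\frac{b^2}2)K$. Hence
\[\min\Phi_{j'}\leq\Phi_{j'}(y)\leq\min\Phi_j+\Big(b+\frac{b^2}2\Big)K-\sum_{i=j}^{j'-1}\log\frac{\beta\sigma_i}{r_i}.\]
Comparing with the sum of (\ref{pot}) over the interval, the terms $\log\sigma_i$ cancel, and
\[j'-j\leq\sum_{i=j}^{j'-1}\Big(\log\frac\beta{r_i}-2\Big)\leq\Big(b+\frac{b^2}2\Big)K.\]
As $K\leq2T$ and $j'-j=\Omega(T/(NL))$, this forces $b=\Omega(1/(NL))$. But $b=O(N^2L^{3/2}/\sqrt T)$. So $T=O(N^6L^5)$ with $L=\log(4T/\rho)$, which gives $T=O(N^6\log^5(2N/\rho))$. \qed

\subsubsection{Cost of the selection}
The width $w_W(a)$ is the larger of the norms of the projections of $a$ and $-a$ on the current cone. So it is obtained from two convex quadratic programs. Exact widths are not needed. If the selected row is only within a factor $\kappa$ of the best one, the proof applies with $\kappa\delta_jr_j$ in place of $\delta_jr_j$, and the bound is polynomial in $N$, $\kappa$ and $\log(1/\rho)$.

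\end{document}
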